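\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amssymb,amsmath,amsfonts,mathtools}
\usepackage{cite}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fave}{f_{\mathrm{ave}}}
\DeclareMathOperator{\dom}{dom}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Averaging Without Lyapunov Functions in Lipschitz and Homogeneous Stochastic Hybrid Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove global averaging theorems for two classes of stochastic hybrid dynamical systems with rapidly oscillating flows, without assuming a Lyapunov function. In the first class, the maps are globally Lipschitz in the main state and an auxiliary state triggers the jumps. Under the regularity conditions of Poveda (2023), the average system is exponentially stable in the $p$-th moment if and only if the original system obeys a bound of the same type, uniformly in the small time-scale parameter $\varepsilon$, until it enters a ball of radius $O(\varepsilon)$. This radius has optimal order, and it is zero for periodic oscillations. The decay rate drops by $O(1/\log(1/\eta))$, where $\eta$ is the relative averaging error, and this order is also optimal. The second class consists of regular homogeneous inclusions perturbed by a Lipschitz oscillation that vanishes at the origin, and it allows jumps triggered by the main state. If the jump gain has a finite moment of some positive order, then almost sure convergence of the average solutions already implies that, for small $\varepsilon$, a small moment of the original system is exponentially stable.
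\end{abstract}

\section{INTRODUCTION}
Averaging is a standard way to analyze controllers and estimators that use fast oscillations \cite{Sastry}. For deterministic hybrid systems \cite{GST}, it was developed in \cite{TN,WTN}. Recent extensions and applications can be found in \cite{AP,PT}. The usual argument has two ingredients:

(a) On bounded hybrid time domains, each original solution stays near some average solution.

(b) Small perturbations of a stable average system remain stable in a semi-global practical sense.

In stochastic hybrid dynamical systems (SHDS) \cite{Teel,TH}, the solutions of a stable system may leave every compact set with positive probability. Estimates that hold on the whole state space are therefore needed. Poveda \cite[Thm.~1]{Poveda} stated such a result for globally Lipschitz SHDS. It assumes that the average system has a quadratic-like Lyapunov-Foster function whose expected contraction factor $c_5$ at jumps satisfies $(c_2/c_1)c_5<1/2$, where $c_1,c_2$ are the constants in its quadratic bounds. It concludes that a ball of radius $\varphi(\varepsilon)$ is recurrent, for an unspecified class $\mathcal K$ function $\varphi$. It also gives exponential stability in the mean if the vector field is constant along the flow of the auxiliary state. The cited version defers the proof, and we do not use the theorem. To our knowledge, it is the strongest averaging result available for this model. The related works \cite{PovedaSP,PA} also assume Lyapunov-Foster functions, and their fast dynamics converge rather than oscillate.

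This paper replaces the Lyapunov hypothesis by a necessary and sufficient one and determines the order of what averaging loses.
\begin{enumerate}
\item For globally Lipschitz SHDS whose jump gain has a finite $p$-th moment, exponential bounds on the $p$-th moment pass from the average system to the original one, outside a small ball, and back (Theorem~\ref{thm1}).
\item In the setting of \cite{Poveda}, the ball has radius $O(\varepsilon)$ and its hitting time has exponential tails. For periodic oscillations the radius is zero, whatever the dependence on the auxiliary state. If a Lyapunov-Foster function is used, $c_5<1$ suffices (Corollary~\ref{cor1}).
\item In that setting, the order of the radius and the logarithmic order of the loss of decay rate cannot be improved (Section~\ref{sec:ex}).
\item For homogeneous average systems with closed graphs and linear growth, we allow set-valued maps, an extension proposed in \cite{Poveda}, and jumps triggered by the main state. Almost sure convergence of the average solutions, with no rate or uniformity, then suffices for exponential stability of a small moment (Theorem~\ref{thm2}).
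\end{enumerate}

Several ideas in the proofs have earlier sources. Contraction over a finite horizon was used for the averaging of differential equations by Aeyels and Peuteman \cite{AeP}. Higham, Mao and Stuart \cite{HMS} used it to transfer moment stability in both directions between a stochastic equation and its discretization. M'Closkey \cite{MC} proved an averaging theorem for homogeneous differential equations, and Goebel and Teel \cite{GT} studied deterministic homogeneous hybrid systems. The link between almost sure stability and small moments is classical for linear stochastic systems \cite{Arnold}. Our compactness argument follows the weak convergence method \cite{Kushner} and the Krylov-Bogoliubov construction, and it ends with a theorem of Kesten \cite{Kesten}.

Section~\ref{sec:pre} fixes the terminology, and Section~\ref{sec:main} states the results. Section~\ref{sec:ex} gives examples, Section~\ref{sec:an} contains the proofs, and Section~\ref{sec:con} concludes.

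\section{PRELIMINARIES}\label{sec:pre}
We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\mathbb B$ for the closed unit ball. The supremum of a nonnegative function over the empty set is zero, and $\log 0=-\infty$.

\subsection{Stochastic Hybrid Dynamical Systems}
We use the model of \cite{Teel}:
\begin{equation*}
y\in\tilde C,~~\dot y\in\tilde F(y);\qquad y\in\tilde D,~~y^+\in\tilde G(y,v^+).
\end{equation*}
The inputs $\mathbf v_1,\mathbf v_2,\dots$ are independent, with common law $\mu$ on a closed subset $\mathcal V$ of a Euclidean space. We realize them as the coordinates of $\Omega=\mathcal V^{\mathbb N}$ and set $\mathcal F_j=\sigma(\mathbf v_1,\dots,\mathbf v_j)$.

A \emph{random solution} assigns to each point of $\Omega$ a hybrid arc $y$ \cite[Ch.~2]{GST} with closed graph, such that:
\begin{itemize}
\item $y(0,0)$ is deterministic;
\item $y\in\tilde C$ and $\dot y\in\tilde F(y)$ almost everywhere during flows;
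\item at jumps, $y(t,j)\in\tilde D$ and $y(t,j+1)\in\tilde G(y(t,j),\mathbf v_{j+1})$;
\item the part of the graph with jump counter at most $j$ is $\mathcal F_j$-measurable.
\end{itemize}
Solutions need not be unique or maximal. Our systems have no finite escape times, so their solutions have closed domains.

\subsection{Stability Notions}
In all our systems $y$ contains a main state $x\in\R^n$, with initial value $x_0$. For $\varrho\ge0$, let $\dom_\varrho y$ be the set of $(t,j)\in\dom y$ such that $|x|\ge\varrho$ at all hybrid times up to and including $(t,j)$.

\begin{definition}\label{def:stab}
Let $p,k>0$ and $K\ge1$. A SHDS is \emph{$(p,K,k)$-stable down to radius $\varrho$} if every random solution satisfies
\begin{equation}\label{eq:stab}
\E\Big[\sup_{(t,j)\in\dom_\varrho y}e^{pk(t+j)}|x(t,j)|^p\Big]\le K^p|x_0|^p .
\end{equation}
When $\varrho=0$, we say \emph{$(p,K,k)$-stable}. A system that is $(p,K,k)$-stable for some $K,k$ is uniformly globally exponentially stable in the $p$-th moment (\emph{$p$-UGES}). \QEDB
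\end{definition}

\begin{remark}\label{rem:notions}
For $\varrho>0$, Markov's inequality shows that $\dom_\varrho y$ contains a point with $t+j\ge s$ with probability at most $(K|x_0|/\varrho)^pe^{-pks}$. Thus $\{|x|<\varrho\}$ is uniformly globally recurrent in the sense of \cite{Poveda}, and the time needed to reach it or to stop has exponential tails.

Uniform global exponential stability in the mean (UGES-M) \cite{TH,Poveda} requires
$$\E\big[e^{k(\mathbf T+\mathbf J)}|x(\mathbf T,\mathbf J)|\big]\le K|x_0|$$
at all hybrid stopping times. Here $\{\mathbf T\le t,\mathbf J=j\}\in\mathcal F_j$, and we count the integrand as zero if the path has already ended. Clearly $1$-UGES implies UGES-M. Under linear growth with an integrable jump gain, the two are equivalent (Section~\ref{sec:samp}). \QEDB
\end{remark}

\section{MODEL AND MAIN RESULTS}\label{sec:main}
\subsection{Globally Lipschitz Systems}
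Let $r\in\R^{n_r}$ be an auxiliary state, $\tau\ge0$ a fast clock, and $\varepsilon\in(0,\varepsilon_0)$. The \emph{original system} is
\begin{subequations}\label{eq:orig}
\begin{align}
r\in C:&~~\dot x=f(x,r,\tau,\varepsilon),~~\dot r\in W(r),\\
r\in D:&~~x^+=g(x,r,v^+),~~r^+\in H(r,v^+),
\end{align}
\end{subequations}
with $\dot\tau=1/\varepsilon$ and $\tau^+=\tau$. Its \emph{average system} is obtained by deleting $\tau$ and replacing $f$ by a function $\fave(x,r)$.

\begin{assumption}\label{as:lip}
The sets $C,D$ are compact, $W$ is bounded on $C$, and $r(0,0)$ and the values of $H$ lie in $R:=C\cup D$. The maps $f,\fave,g$ are Borel. There are $L>0$, $B\ge0$ and a Borel function $\ell:\mathcal V\to[1,\infty)$ such that, for all values of the remaining arguments:
\begin{enumerate}
\item $f$ and $\fave$ are $L$-Lipschitz in $x$, and $g$ is $\ell(v)$-Lipschitz in $x$;
\item $|f(0,r,\tau,\varepsilon)|\le B$ and $\fave(0,r)=g(0,r,v)=0$. \QEDB
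\end{enumerate}
\end{assumption}

We call $\ell$ the jump gain and write $\ell_p:=(\int\ell^p\,d\mu)^{1/p}$. The next definition measures how well $\fave$ represents $f$ while $r$ is moving.

\begin{definition}\label{def:acc}
A pair $\eta>0$, $\delta\ge0$ is an \emph{accuracy at $\varepsilon$} if there is $h\in(0,\eta]$ with $hB\le\delta$ such that
\begin{multline*}
\Big|\frac1h\int_0^h\big[f(x,\tilde r(s),\tau+\tfrac s\varepsilon,\varepsilon)-\fave(x,\tilde r(s))\big]ds\Big|\\
\le\eta|x|+\delta
\end{multline*}
for all $x\in\R^n$, $\tau\ge0$, and all solutions $\tilde r:[0,h]\to C$ of $\dot r\in W(r)$. \QEDB
\end{definition}

\begin{theorem}\label{thm1}
Let Assumption~\ref{as:lip} hold, and let $p>0$ satisfy $\ell_p<\infty$.
\begin{enumerate}
\item Suppose the average system is $(p,K,k)$-stable, and let $K'>K$. There are $\eta^*\in(0,1)$ and $c>0$, depending only on $p,K,K',k,L,\ell_p$, with the following property. If $(\eta,\delta)$ is an accuracy at $\varepsilon$ and $\eta\le\eta^*$, then \eqref{eq:orig} is $(p,K',k_\eta)$-stable down to radius $\delta/\eta$, where
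\begin{equation}\label{eq:rate}
k_\eta:=k-\frac{c}{\log(1/\eta)}>0 .
\end{equation}
\item Conversely, let $(\eta_\nu,\delta_\nu)\to(0,0)$ be accuracies at parameters $\varepsilon_\nu$. Suppose that \eqref{eq:orig} with $\varepsilon=\varepsilon_\nu$ is $(p,K,k)$-stable down to radius $\varrho_\nu$, where $\varrho_\nu\to0$. Then the average system is $(p,K,k)$-stable. \QEDB
\end{enumerate}
\end{theorem}

We now specialize to the setting of \cite{Poveda}.

\begin{assumption}\label{as:pov}
Assumption~\ref{as:lip} holds with $B=0$, constant $\ell$, and $W(r)=\{w(r)\}$. The maps $f$ and $\fave$ are $\mathcal C^1$, with $f$ defined also at $\varepsilon=0$. Put $d(x,r,\tau):=f(x,r,\tau,0)-\fave(x,r)$. There is a function $\gamma$ with $\gamma(T)\to0$ as $T\to\infty$ such that, for all $x$, $r\in R$, $\tau\ge0$, $T>0$ and $\varepsilon$,
\begin{gather*}
|f(x,r,\tau,\varepsilon)-f(x,r,\tau,0)|\le L\varepsilon|x|,\quad|\partial_rd|\le L,\\
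\Big|\frac1T\int_\tau^{\tau+T}d(x,r,s)\,ds\Big|\le\gamma(T)|x| .
\end{gather*}
\end{assumption}

\begin{remark}\label{rem:pov}
Assumptions 1 and 2 of \cite{Poveda} imply Assumption~\ref{as:pov}, after enlarging $L$. They also require continuous single-valued data, and that the averages of $\partial d/\partial(x,r)$ over windows of length $T$ be at most $\gamma(T)$, with $\gamma$ bounded. Letting $T\to0$ there gives our bound on $\partial_rd$. \QEDB
\end{remark}

\begin{corollary}\label{cor1}
Let Assumption~\ref{as:pov} hold, and let $p>0$.
\begin{enumerate}
\item The average system is $p$-UGES if and only if there are $K,k,c,\varepsilon^*>0$ such that \eqref{eq:orig} is $(p,K,k)$-stable down to radius $c\varepsilon$ for all $\varepsilon\in(0,\varepsilon^*)$.
\item Suppose that $f(\cdot,\cdot,\cdot,0)$ is periodic in $\tau$, or that $\partial_rf(x,r,\tau,0)w(r)=0$ whenever $r\in C$. Then the equivalence holds with $c=0$.
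\item The average system is $p$-UGES for all $p\le2$ if some $\mathcal C^1$ function $V(x,r)$ satisfies
\begin{gather*}
c_1|x|^2\le V\le c_2|x|^2\quad(r\in R),\\
\langle\nabla V,(\fave,w)\rangle\le-c_4V\quad(r\in C),\\
\int\sup_{r'\in H(r,v)}V(g(x,r,v),r')\,\mu(dv)\le c_5V\quad(r\in D),
\end{gather*}
with $c_1,c_2,c_4>0$ and $c_5<1$. \QEDB
\end{enumerate}
\end{corollary}

\begin{remark}
The Lyapunov hypothesis of \cite{Poveda} consists of the inequalities in item 3), a linear bound on $\nabla V$, and $(c_2/c_1)c_5<1/2$. By Remark~\ref{rem:notions}, Corollary~\ref{cor1} therefore contains both parts of \cite[Thm.~1]{Poveda}. \QEDB
\end{remark}

\subsection{Homogeneous Inclusions}
Now let $R\subset\R^{n_r}$ be any compact set and $z=(x,r)\in Z:=\R^n\times R$. For $\lambda>0$, define the dilation $\lambda\circ(x,r):=(\lambda x,r)$ on $\R^{n+n_r}$. Consider
\begin{subequations}\label{eq:hom}
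\begin{align}
z\in\mathsf C:&\quad\dot z\in F(z)+(d(z,\tau,\varepsilon),0),\\
z\in\mathsf D:&\quad z^+\in G(z,v^+),
\end{align}
\end{subequations}
with $\dot\tau=1/\varepsilon$ and $\tau^+=\tau$. The average system is obtained by deleting $d$ and $\tau$. Here $x$ may drive $r$ and trigger jumps, and $F,G$ need not be Lipschitz.

\begin{assumption}\label{as:hom}
There are $L,p_0>0$ and a Borel function $\ell\ge1$ with $\ell_{p_0}<\infty$ such that:
\begin{enumerate}
\item The sets $\mathsf C,\mathsf D\subset Z$ are closed and invariant under dilations.
\item The maps $F:\mathsf C\rightrightarrows\R^{n+n_r}$ and $G:\mathsf D\times\mathcal V\rightrightarrows Z$ have closed graphs, and $F$ has nonempty convex values. Moreover, $F(\lambda\circ z)=\lambda\circ F(z)$ and $G(\lambda\circ z,v)=\lambda\circ G(z,v)$.
\item Every $(u,w)\in F(z)$ satisfies $|u|\le L|x|$ and $|w|\le L$. Every $(x',r')\in G(z,v)$ satisfies $|x'|\le\ell(v)|x|$.
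\item The map $d$ is Borel, $L$-Lipschitz in $x$, and zero at $x=0$. For each $\eta>0$ and all sufficiently small $\varepsilon$, there is $h\in(0,\eta]$ such that
$$\Big|\frac1h\int_0^hd(x,\tilde r(s),\tau+\tfrac s\varepsilon,\varepsilon)\,ds\Big|\le\eta|x|$$
for all $x,\tau$ and all $L$-Lipschitz $\tilde r:[0,h]\to R$. \QEDB
\end{enumerate}
\end{assumption}

We call a system \emph{almost surely convergent} if, for every random solution, almost every sample path either has a bounded domain or satisfies $x(t,j)\to0$ as $t+j\to\infty$.

\begin{theorem}\label{thm2}
Let Assumption~\ref{as:hom} hold.
\begin{enumerate}
\item Suppose the average system is $(p,K,k)$-stable with $p\le p_0$. For each $k'\in(0,k)$ there are $K',\varepsilon^*>0$ such that \eqref{eq:hom} is $(p,K',k')$-stable for all $\varepsilon\in(0,\varepsilon^*)$.
\item Suppose the average system is almost surely convergent. There are $p,K,k,\varepsilon^*>0$ such that \eqref{eq:hom} is $(p,K,k)$-stable for all $\varepsilon\in(0,\varepsilon^*)$. \QEDB
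\end{enumerate}
\end{theorem}

\begin{remark}
No weaker condition on the average system yields the conclusion of item 2) for every admissible $d$. Indeed, $d=0$ is admissible, and \eqref{eq:stab} with $\varrho=0$ implies almost sure convergence. \QEDB
\end{remark}

\section{EXAMPLES}\label{sec:ex}
The first three examples show the limits of the results. They are deterministic and use the timer $C=[0,1]$, $D=\{1\}$, $\dot r=1$, $r^+=0$. The last two are applications.

\subsubsection{The Radius $O(\varepsilon)$ Is Optimal}
Let $x\in\R$, $g(x)=x/2$, and $\omega_m=2\pi8^m$. Choose a smooth $\psi:\R\to[0,3]$ that is supported in $(1/2,4)$ and equals $3$ on $[1,2]$. Choose a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $f=-x+d$, where
$$d=\sum_{m\ge1}\chi(\tau-m)\frac{\psi(\omega_mx)}{\omega_m}\cos(\tau-\omega_mr).$$
The sum is locally finite in $\tau$, hence smooth, and its terms have disjoint supports in $x$. Integration by parts gives
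$$\Big|\int_\tau^{\tau+T}\chi(s-m)\cos(s-\theta)\,ds\Big|\le\min\{T,3\}$$
for every $\theta$. Since $\psi(u)\le6|u|$, the window averages of $d/|x|$, $\partial_xd$ and $\partial_rd$ are at most a constant times $\min\{1,3/T\}$. All three assumptions of \cite{Poveda} hold, with $\fave=-x$, $V=x^2$ and $c_5=1/4$.

Take $\varepsilon=1/\omega_m$ and start from $(x,r,\tau)=(\varepsilon,0,2\pi m)$. Along the maximal solution, $\tau-\omega_mr\in2\pi\mathbb Z$ and $\chi(\tau-m)=1$. Hence $u=x/\varepsilon$ satisfies $\dot u=3-u\ge1$ whenever $u\in[1,2]$. A flow interval that starts with $u\ge1$ thus keeps $u\ge1$ and ends with $u\ge2$. It follows that $x\ge\varepsilon$ forever.

So $\{|x|<\varepsilon\}$ is not recurrent, and $c\varepsilon$ cannot be replaced by $o(\varepsilon)$ in Corollary~\ref{cor1}. In particular, the three assumptions of \cite{Poveda} alone do not imply UGES-M.

\subsubsection{The Logarithm in \eqref{eq:rate} Is Optimal}
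Identify $\R^2$ with $\mathbb C$, write $\theta=\arg x$, and let
$$f=(-1+\mathrm i\cos\tau)x,\qquad g(x)=e^{-1+\beta(\theta)}|x|e^{\mathrm i\Phi(\theta)}.$$
Here $\Phi(\theta)=\min\{3\theta,2\pi\}$ on $[0,2\pi]$ and $\Phi(\theta+2\pi)=\Phi(\theta)+2\pi$. The function $\beta:\R\to[0,1/2]$ is Lipschitz and $2\pi$-periodic. On $[0,2\pi]$ it vanishes outside $(\pi/6,3\pi/2)$ and equals $1/2$ on $[\pi/4,\pi]$. The assumptions of \cite{Poveda} hold with $\fave=-x$, $V=|x|^2$ and $c_5=1/e$.

The average flow preserves $\theta$. The map $\Phi\circ\Phi$ sends $(\pi/6,3\pi/2)$ into the invariant interval $[3\pi/2,2\pi]$. Thus $\beta>0$ at no more than two jumps, and the average system is $(p,e,1)$-stable for every $p$. Since $(2\pi\varepsilon,0)$ is an accuracy, Theorem~\ref{thm1} gives the rate $1-O(1/\log(1/\varepsilon))$.

Now take $\varepsilon=1/((2m+1)\pi)$ with $m\ge1$, and start from $(x,r,\tau)=(1,0,3\pi/2)$. The angles just before the jumps satisfy $\theta_0=2\varepsilon$ and
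$$\theta_{j+1}=\Phi(\theta_j)+2\varepsilon(-1)^{j+1}.$$
On $[2\varepsilon,2\pi/3]$ we have $2\theta_j\le\theta_{j+1}\le3\theta_j+2\varepsilon$. An orbit in $[2\varepsilon,\pi]$ therefore visits $[\pi/4,\pi]$ within $\log_2(1/\varepsilon)$ steps. Within two more steps it lies in $[2\pi/3,2\pi+2\varepsilon]$. One step later it lies in $[-2\varepsilon,8\varepsilon]$ modulo $2\pi$. Since $\Phi([-2\varepsilon,2\varepsilon])=[0,6\varepsilon]$ and the signs alternate, it reaches $[2\varepsilon,8\varepsilon]$ within two further steps.

Thus $\beta=1/2$ at least once in each cycle, and a cycle has at most $N_\varepsilon=\log_2(1/\varepsilon)+5$ jumps. Consequently,
$$\liminf_{j\to\infty}\frac{\log|x(j,j)|}{2j}\ge-1+\frac1{4N_\varepsilon}.$$
No rate above $1-1/(4N_\varepsilon)$ is possible, whatever $p$ and $K'$ are.

\subsubsection{Linear Growth Is Not Enough}
Keep $f$, $\varepsilon$ and the initial values of $r,\tau$ from the previous example, and let
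$$g(x)=\big(\tfrac12+3\min\{1,|\operatorname{Im}x|\}\big)|x|.$$
This map is locally Lipschitz and has linear growth, but it is neither globally Lipschitz nor homogeneous. After one jump, average solutions stay on $[0,\infty)$, where $g(x)=x/2$. The average system is thus $p$-UGES for all $p$. The original solution from a real $x_0\ge e/\sin(2\varepsilon)$ has $|\operatorname{Im}x|\ge1$ before each jump. It is multiplied by $3.5/e>1$ in every period, and it diverges.

\subsubsection{Random Jamming}
Both examples of \cite{Poveda} have $\fave=-x$. Every $T$ seconds, the state jumps to $1.5x$ with probability $q$ and to $0$ otherwise. That paper requires $q<2/9$. In the average system, each period multiplies $\E|x|^p$ by $q(1.5e^{-T})^p$. By Lemma~\ref{lem:restart} below, the system is $p$-UGES when this factor is less than one.

For the actuator $f=-x(1+\sin\tau)$, Corollary~\ref{cor1} gives UGES-M for small $\varepsilon$ whenever $q<\frac23e^T$. For the extremum seeking field
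$$f=-\frac{x^2}{a}\sin\tau-2x\sin^2\tau-a\sin^3\tau,$$
with $a=\max\{a_0,|x|\}$ and $a_0>0$, Assumption~\ref{as:lip} holds with $B=a_0$. Moreover, $(\eta,2\pi a_0\varepsilon)$ is an accuracy for each $\eta\ge2\pi\varepsilon$. For every $q<1$, Theorem~\ref{thm1} with small $p$ shows that a ball of radius $O(a_0\varepsilon)$ is recurrent for small $\varepsilon$. The radius in \cite{Poveda} is $a_0$.

\subsubsection{State-Triggered Random Resets}
In $\R^2\simeq\mathbb C$, let $\mathsf C=\{\operatorname{Im}x\ge0\}$, $\mathsf D=(-\infty,0]$, $F(x)=(\alpha+\mathrm i)x$ and $G(x,v)=-e^vx$, where $v$ is Gaussian with mean $\bar v$. Let $d=A(\tau)x$, where $A$ is a continuous periodic matrix with zero mean. Each half turn and reset of the average system adds $\alpha\pi+v$ to $\log|x|$. If $\alpha\pi+\bar v<0$, the law of large numbers gives almost sure convergence, and Theorem~\ref{thm2} applies. When the variance is large, the second moment of the average system grows, so no quadratic-like Lyapunov-Foster function exists.

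\section{ANALYSIS}\label{sec:an}
\subsection{Sampling a Random Solution}\label{sec:samp}
We divide each sample path into \emph{steps}, starting from $(t_0,j_0)=(0,0)$. If $(t_i,j_i)\in\dom y$, let $\bar t\le\infty$ be the right endpoint of the flow interval with counter $j_i$, and set
$$(s_i,b_i)=\begin{cases}(1,0)&\text{if }\bar t>t_i+1,\\(\bar t-t_i,1)&\text{otherwise.}\end{cases}$$
If $(t_i,j_i)\notin\dom y$, the path has ended, and we set $(s_i,b_i)=(0,1)$. In both cases,
$$(t_{i+1},j_{i+1})=(t_i+s_i,\,j_i+b_i).$$
Then $j_i\le i$, and $\sigma_i:=t_i+j_i\in[i,2i]$. Let $X_i:=|x(t_i,j_i)|$, with $X_i:=0$ once the path has ended. For a given $k>0$, put
$$M_N:=\sup_{t+j\le\sigma_N}e^{k(t+j)}|x(t,j)|,\qquad\Pi_N:=\prod_{j=1}^N\ell(\mathbf v_j).$$

By induction on $i$, the event $\{j_i=j\}$ belongs to $\mathcal F_j$. On this event, $t_i,s_i,b_i$ and the path up to $(t_i+s_i,j_i)$ are functions of $\mathbf v_1,\dots,\mathbf v_j$. Let $\mathcal G_i:=\mathcal F_{j_i}$. We use two consequences.

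(P1) The input $\mathbf v_{j_i+1}$ has law $\mu$ and is independent of $\mathcal G_i$.

(P2) Fix $\mathbf v_1,\dots,\mathbf v_{j_i}$, and suppose the path has not ended. The remainder of the path, as a function of the remaining inputs, is a random solution whose steps are the remaining steps. By Fubini's theorem, bounds for random solutions apply to it conditionally on $\mathcal G_i$.

\begin{lemma}\label{lem:restart}
Let $N\ge1$ and $\varrho\ge0$.
\begin{enumerate}
\item Suppose all random solutions with $|x_0|\ge\varrho$ satisfy
$$\E(e^{k\sigma_N}X_N)^p\le q|x_0|^p,\qquad\E M_N^p\le Q|x_0|^p.$$
If $\kappa\in[0,k)$ and $qe^{-p\kappa N}<1$, then the system is $(p,K',k-\kappa)$-stable down to radius $\varrho$, with $K'^p=Q/(1-qe^{-p\kappa N})$.
\item Suppose $|\dot x|\le2L|x|$, $|x^+|\le\ell(v)|x|$ and $\ell_p<\infty$. Then
\begin{equation}\label{eq:growth}
M_N\le e^{2(k+L)N}\Pi_N|x_0| .
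\end{equation}
If also $\E X_N^p\le q_0|x_0|^p$ for all random solutions, with $q_0<1$, then the system is $p$-UGES, with constants depending only on $p,q_0,N,L,\ell_p$.
\end{enumerate}
\end{lemma}

\emph{Proof:} Let $A_m\in\mathcal G_{mN}$ be the event that $(t_{mN},j_{mN})\in\dom_\varrho y$. These events decrease, so (P2) and induction give
$$\E\big[\mathbf 1_{A_m}(e^{k\sigma_{mN}}X_{mN})^p\big]\le q^m|x_0|^p.$$
Let $Y_m$ be the supremum of $e^{k(t+j)}|x(t,j)|$ over the points of $\dom_\varrho y$ with $\sigma_{mN}\le t+j\le\sigma_{(m+1)N}$. It vanishes outside $A_m$, so (P2) gives $\E Y_m^p\le Qq^m|x_0|^p$. At these points $t+j\ge mN$. The left side of \eqref{eq:stab}, with rate $k-\kappa$, is therefore at most $\sum_me^{-p\kappa mN}\E Y_m^p$. This proves item 1).

Inequality \eqref{eq:growth} follows from Gronwall's inequality. For the last claim, choose $k>0$ with $q:=q_0e^{2pkN}<1$. Then apply item 1) with $\kappa=\varrho=0$ and with $Q$ given by \eqref{eq:growth}. \QEDA

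Since $(t_N,j_N)$ is a hybrid stopping time, UGES-M gives $\E X_N\le Ke^{-kN}|x_0|$. Item 2) with large $N$ then proves the equivalence in Remark~\ref{rem:notions}.

Both theorems use the following deterministic estimate.

\begin{lemma}\label{lem:int}
Let $s\le1$, $0<h\le\eta$ and $hB\le\delta$. Let $x:[0,s]\to\R^n$ be absolutely continuous, with $|\dot x|\le2L\bar x+B$, where $\bar x:=\max|x|$. Let $\zeta(\xi,t)$ be measurable in $t$ and $2L$-Lipschitz in $\xi$, with $|\zeta(0,t)|\le B$. Suppose that
$$\Big|\int_t^{t+h}\zeta(\xi,u)\,du\Big|\le h(\eta|\xi|+\delta)$$
for all $\xi$ and all $[t,t+h]\subset[0,s]$. Then, with $c_0:=2(1+L)^2$,
$$\Big|\int_0^t\zeta(x(u),u)\,du\Big|\le c_0(\eta\bar x+\delta),\qquad t\in[0,s].$$
\end{lemma}

\emph{Proof:} Split $[0,t]$ into at most $1/h$ windows of length $h$ and a shorter remainder. On each window, freeze $x$ at the left endpoint. The window contributes at most
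$$h(\eta\bar x+\delta)+Lh^2(2L\bar x+B).$$
The remainder contributes at most $h(2L\bar x+B)$. The total is at most $(1+2L+2L^2)\eta\bar x+(2+L)\delta$. \QEDA

\subsection{Proof of Theorem~\ref{thm1}}
In \eqref{eq:orig}, the state $x$ affects neither $r$ nor the flow and jump conditions. Each random solution of the original or the average system therefore has a \emph{twin} in the other system, with the same domain, the same $r$ and the same $x_0$. We take $\tau(0,0)=0$ when it is not prescribed. The twin is obtained by solving a Lipschitz differential equation on each flow interval and applying $g$ with the same inputs, so it is adapted. Hats denote quantities of the average twin.

\begin{lemma}\label{lem:close}
Let $(\eta,\delta)$ be an accuracy at $\varepsilon$ with $2c_0e^L\eta\le1$, and let $\Lambda:=4c_0e^{2L}$. For all twins, all sample paths and all $N\ge1$,
$$\sup_{t+j\le\sigma_N}|x(t,j)-\hat x(t,j)|\le\Lambda^N\Pi_N(\eta|x_0|+\delta).$$
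\end{lemma}

\emph{Proof:} Consider a step $i<N$ before the path ends. Let $\Delta_i$ and $\hat m_i$ be the maxima of $|x-\hat x|$ and $|\hat x|$ during its flow. Let $\Delta_i^0$ be the value of $|x-\hat x|$ at $(t_i,j_i)$. Apply Lemma~\ref{lem:int} to $\zeta=f-\fave$, evaluated along $r$ and $\tau$. Since $\bar x\le\hat m_i+\Delta_i$, Gronwall's inequality gives
$$\Delta_i\le e^L\big(\Delta_i^0+c_0\eta(\hat m_i+\Delta_i)+c_0\delta\big).$$
Hence $\Delta_i\le2e^L(\Delta_i^0+c_0\eta\hat m_i+c_0\delta)$. We also have
$$\hat m_i\le e^{LN}\Pi_{j_i}|x_0|,\qquad\frac{\Delta^0_{i+1}}{\Pi_{j_{i+1}}}\le\frac{\Delta_i}{\Pi_{j_i}}=:u_i .$$
With $u_{-1}:=0$, it follows that
$$u_i\le2e^L\big(u_{i-1}+c_0e^{LN}(\eta|x_0|+\delta)\big).$$
Therefore $u_i\le2c_0(2e^{2L})^N(\eta|x_0|+\delta)$. The claim follows because $\Pi_{j_i}\le\Pi_N$ for $i\le N$. \QEDA

\emph{Item 1).} Fix $Q\in(K^p,K'^p)$. Choose $\bar c>0$ so large that $Qe^{-p\bar c}<1$ and $Q/(1-Qe^{-p\bar c})\le K'^p$. Put
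$$\Gamma:=\Lambda e^{2k}\ell_p,\quad N:=\Big\lfloor\frac{\log(1/\eta)}{2\log\Gamma}\Big\rfloor,\quad c:=4\bar c\log\Gamma,$$
and $\kappa:=c/\log(1/\eta)$. Then $\Gamma^N\eta\le\sqrt\eta$. For small $\eta$, we also have $N\ge1$, $\kappa N\ge\bar c$ and $\kappa<k$.

Take an original solution with $|x_0|\ge\delta/\eta$. Then $\eta|x_0|+\delta\le2\eta|x_0|$, and Lemma~\ref{lem:close} gives
$$\big(\E|M_N-\hat M_N|^p\big)^{1/p}\le2\Gamma^N\eta|x_0|\le2\sqrt\eta\,|x_0|.$$
By hypothesis, $\E\hat M_N^p\le K^p|x_0|^p$. We use Minkowski's inequality if $p\ge1$, and subadditivity of $u\mapsto u^p$ if $p<1$. In either case, for small $\eta$,
$$\E(e^{k\sigma_N}X_N)^p\le\E M_N^p\le Q|x_0|^p.$$
All restrictions on $\eta$ involve only $p,K,K',k,L,\ell_p$. Lemma~\ref{lem:restart}, with $q=Q$ and $\varrho=\delta/\eta$, proves the item.

\emph{Item 2).} Fix an average solution $\hat x$, and let $x_\nu$ be the main state of its twin $y_\nu$ at $\varepsilon_\nu$. By Lemma~\ref{lem:close}, on each sample path $x_\nu\to\hat x$ uniformly on bounded parts of the domain.

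Suppose $\hat x(t,j)\ne0$. The origin is invariant for the average system, so $|\hat x|$ has a positive minimum up to $(t,j)$. Hence $(t,j)\in\dom_{\varrho_\nu}y_\nu$ for large $\nu$. This shows that
$$\sup e^{k(t+j)}|\hat x|\le\liminf_{\nu\to\infty}\ \sup_{\dom_{\varrho_\nu}y_\nu}e^{k(t+j)}|x_\nu|.$$
Fatou's lemma completes the proof. \QEDA

\subsection{Proof of Corollary~\ref{cor1}}
Let $\bar w>0$ bound $|w|$ on $C$, and take $h=\varepsilon T$. With $\tau_s:=\tau+s/\varepsilon$, the integrand in Definition~\ref{def:acc} is the sum of
\begin{align*}
I_1&=f(x,\tilde r(s),\tau_s,\varepsilon)-f(x,\tilde r(s),\tau_s,0),\\
I_2&=d(x,\tilde r(s),\tau_s)-d(x,\tilde r(0),\tau_s),\\
I_3&=d(x,\tilde r(0),\tau_s).
\end{align*}
We have $|I_1|\le L\varepsilon|x|$ and $|I_2|\le L\bar wh$. The average of $I_3$ has norm at most $\gamma(T)|x|$. Thus $(\eta,L\bar wT\varepsilon)$ is an accuracy whenever $\eta\ge\gamma(T)+(L+T)\varepsilon$.

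\emph{Item 1).} Suppose the average system is $p$-UGES. Take $\eta=\eta^*$ from Theorem~\ref{thm1}, and fix $T$ with $\gamma(T)\le\eta^*/2$. For small $\varepsilon$, the theorem gives stability down to radius $(L\bar wT/\eta^*)\varepsilon$, with constants independent of $\varepsilon$. For the converse, $T=\varepsilon^{-1/2}$ yields accuracies that tend to $(0,0)$, so item 2) of Theorem~\ref{thm1} applies.

\emph{Item 2).} It suffices to show that $(\eta^*,0)$ is an accuracy for small $\varepsilon$. If $\partial_rf\,w=0$, then $f(x,\tilde r(s),\tau,0)$ is constant in $s$ for each fixed $\tau$. So is its average $\fave(x,\tilde r(s))$, and hence $I_2=0$.

If $f(\cdot,\cdot,\cdot,0)$ is periodic, then $\partial_xd$ has a modulus of continuity $\varpi$ on $\mathbb B\times C\times\R_{\ge0}$. Since $d(0,r,\tau)=0$, integration along the segment from $0$ to $x$ gives $|I_2|\le\varpi(\bar wh)|x|$ for $|x|\le1$. For $|x|\ge1$, we have $|I_2|\le L\bar wh|x|$. With $T$ fixed, both coefficients tend to zero with $\varepsilon$.

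\emph{Item 3).} Let $V_i$ be the value of $V$ at $(t_i,j_i)$, and let $V_i=0$ once the path has ended. By (P1),
$$\E[V_{i+1}\mid\mathcal G_i]\le\max\{e^{-c_4},c_5\}\,V_i .$$
Hence $\E X_N^2\le|x_0|^2/2$ for some $N$ that does not depend on the solution. Lemma~\ref{lem:restart} gives $2$-UGES, and Jensen's inequality gives $p$-UGES for $p\le2$. \QEDA

\subsection{Proof of Theorem~\ref{thm2}}
Twins are no longer available, because $x$ influences the jump times. We take limits of the laws of solutions instead.

Fix a point $o=(0,r^\circ)\in Z$ to represent paths that have ended. An \emph{action} is an element $a=(\phi,s,b)$ of the Polish space
$$\mathbb A:=\mathcal C([0,1],Z)\times[0,1]\times\{0,1\}.$$
Dilations act on $a$ through $\phi$. Let $X(a)$ be the norm of the main state of $\phi(0)$.

A triple $(a,v,z')\in\mathbb A\times\mathcal V\times Z$ is \emph{admissible} for a system if $\phi|_{[0,s]}$ is the $z$-component of a flow of that system, $\phi$ is constant on $[s,1]$, and one of the following holds:
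\begin{enumerate}
\item[(i)] $b=0$, $s=1$ and $z'=\phi(1)$;
\item[(ii)] $b=1$, $\phi(1)\in\mathsf D$ and $z'\in G(\phi(1),v)$;
\item[(iii)] $b=1$ and $z'=o$.
\end{enumerate}
A flow of duration zero is always allowed. Let $\mathcal S_0$ be the set of admissible triples of the average system. For $\varepsilon>0$, let $\mathcal S_\varepsilon$ be the closure of the set of all dilations $(\lambda\circ a,v,\lambda\circ z')$ of admissible triples of \eqref{eq:hom}.

All these sets are invariant under dilations. Conditions (i)--(iii) are closed, so every element of $\mathcal S_\varepsilon$ satisfies one of them. Moreover, the main state of its arc $\phi$ is bounded by $e^{2L}X(a)$, and $\phi$ is Lipschitz with constant $2Le^{2L}X(a)+L$.

Let $\Xi:=(\mathbb A\times\mathcal V)^{\mathbb Z_{\ge0}}$, with coordinates $a_i=(\phi_i,s_i,b_i)$ and $\mathsf v_i$. For $\varepsilon\ge0$, a \emph{relaxed $\varepsilon$-solution} is a probability measure on $\Xi$ under which, for each $i$:
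\begin{itemize}
\item $(a_i,\mathsf v_i,\phi_{i+1}(0))\in\mathcal S_\varepsilon$ almost surely;
\item $\mathsf v_i$ has law $\mu$ and is independent of $(a_0,\dots,a_i)$.
\end{itemize}
Both properties are preserved by convex combinations. The functions $X_i:=X(a_i)$ and $\sigma_i:=\sum_{l<i}(s_l+b_l)$ are continuous on $\Xi$, and almost surely
\begin{equation}\label{eq:step}
X_{i+1}\le e^{2L}\ell(\mathsf v_i)X_i .
\end{equation}
By (P1), every random solution defines a relaxed solution. One takes $\mathsf v_i=\mathbf v_{j_i+1}$ and $\phi_i(t)=z(t_i+\min\{t,s_i\},j_i)$, with $\phi_i\equiv o$ once the path has ended. If $x_0\ne0$, a dilation normalizes it to $X_0=1$.

\begin{lemma}\label{lem:comp}
Let $\varepsilon_\nu\to0$, and let $P_\nu$ be relaxed $\varepsilon_\nu$-solutions with $X_0\le1$. Then a subsequence converges weakly to a relaxed $0$-solution.
\end{lemma}

\emph{Proof:} We first show that any limit $((\phi,s,b),v,z')$ of triples from $\mathcal S_{\varepsilon_\nu}$ lies in $\mathcal S_0$. The same argument with $\varepsilon_\nu=0$ shows that $\mathcal S_0$ is closed. We may assume that the triples are dilations of admissible ones, with actions $a^\nu=(\phi^\nu,s^\nu,b^\nu)$. Only the flow condition needs checking.

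Apply Lemma~\ref{lem:int} to $\zeta=d$, with $B=\delta=0$. Subtracting the integral of $(d,0)$ from the flow gives an arc $\psi^\nu$ on $[0,s^\nu]$ such that
$$\phi^\nu\in\mathsf C,\quad\dot\psi^\nu\in F(\phi^\nu),\quad|\psi^\nu-\phi^\nu|\le c_0e^{2L}\eta_\nu X(a^\nu),$$
where $\eta_\nu\to0$. These relations are preserved by dilations. On each $[0,s']$ with $s'<s$, we thus have $\psi^\nu\to\phi$ uniformly, with bounded derivatives. So $\dot\psi^\nu\to\dot\phi$ weakly in $L^1$.

For a locally bounded map with closed graph and convex values, an almost everywhere inclusion is preserved under uniform convergence of the arguments and weak $L^1$ convergence of the values \cite[Thm.~1.4.1]{AC}. Hence $\phi\in\mathsf C$ and $\dot\phi\in F(\phi)$ almost everywhere on $[0,s]$.

Next, each $\mathsf v_i$ has the fixed law $\mu$, so \eqref{eq:step} makes the laws of each $X_i$ tight. By the Arzel\`a-Ascoli theorem, the laws of each $a_i$ are tight. Prokhorov's theorem gives a subsequence with a weak limit $P$. The law of $((a_0,\dots,a_i),\mathsf v_i)$ remains a product with second factor $\mu$. Finally, every point in the support of the $P$-law of $(a_i,\mathsf v_i,\phi_{i+1}(0))$ is a limit of points of $\mathcal S_{\varepsilon_\nu}$, and so it lies in $\mathcal S_0$. \QEDA

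A limit may contain randomness that does not come from the inputs. The next lemma shows that the hypotheses of the theorem still apply to it.

\begin{lemma}\label{lem:real}
Let $P$ be a relaxed $0$-solution with $X_0=1$.
\begin{enumerate}
\item If the average system is $(p,K,k)$-stable, then $\E_P(e^{k\sigma_N}X_N)^p\le K^p$ for all $N$.
\item If the average system is almost surely convergent, then $X_i\to0$ $P$-almost surely.
\end{enumerate}
\end{lemma}

\emph{Proof:} A probability kernel into a Polish space can be realized as a measurable function of its argument and an independent uniform variable \cite[Lemma~3.22]{Kallenberg}. Apply this to the law of $a_0$ and to the conditional law of $a_{i+1}$ given $(a_0,\dots,a_i,\mathsf v_i)$. We obtain a recursion
$$a_0=\alpha_0(U_0),\quad a_{i+1}=\alpha_{i+1}(a_0,\dots,a_i,\mathsf v_i,U_{i+1}).$$
Let $\mathbf u=(U_i,\mathsf v_i')_{i\ge0}$ consist of independent variables, independent also of the inputs $\mathbf v_j$, with $U_i$ uniform and $\mathsf v_i'\sim\mu$. Put $j_i=\sum_{l<i}b_l$. Run the recursion with $\mathsf v_i=\mathbf v_{j_i+1}$ if $b_i=1$, and with $\mathsf v_i=\mathsf v_i'$ if $b_i=0$.

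In both cases $\mathsf v_i$ has not been used before, so it has law $\mu$ and is independent of $(a_0,\dots,a_i)$. By induction, $(a_0,\dots,a_i,\mathsf v_i,a_{i+1})$ has the same law as under $P$. In particular, the action sequence has the correct law, and almost surely all triples lie in $\mathcal S_0$.

Now fix $\mathbf u$. Concatenate the flows and jumps for as long as the triples are admissible of type (i) or (ii). At the first triple that is not, include its flow if this is a flow of the average system, and then end the path. The part of this path with counter at most $j$ is a measurable function of $\mathbf v_1,\dots,\mathbf v_j$. We have therefore built a random solution of the average system for each $\mathbf u$.

By \eqref{eq:step}, the sequence $X_i$ stays at zero after a triple of type (iii). So, almost surely, whenever $X_i>0$ the path has a point with $t+j=\sigma_i\ge i$ and $|x|=X_i$. Both conclusions thus hold conditionally on almost every $\mathbf u$, and Fubini's theorem finishes the proof. \QEDA

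\emph{Item 1) of Theorem~\ref{thm2}.} Put $\kappa=k-k'$, and choose $N$ with $2K^pe^{-p\kappa N}<1$. We claim that, for small $\varepsilon$, all random solutions of \eqref{eq:hom} satisfy
$$\E(e^{k\sigma_N}X_N)^p\le2K^p|x_0|^p.$$
Otherwise, there are violating solutions with $\varepsilon_\nu\to0$, and necessarily $x_0\ne0$. Normalize them, and take a limit $P$ by Lemma~\ref{lem:comp}. By \eqref{eq:growth} and $\ell_p<\infty$, the continuous function $(e^{k\sigma_N}X_N)^p$ is uniformly integrable along the sequence. Its expectation under $P$ is thus at least $2K^p$, which contradicts Lemma~\ref{lem:real}. Now apply Lemma~\ref{lem:restart} with $q=2K^p$ and with $Q$ given by \eqref{eq:growth}.

\emph{Item 2) of Theorem~\ref{thm2}.} Define the normalized shift on $\Xi$ by
$$\Theta\big((a_i,\mathsf v_i)_{i\ge0}\big):=(\lambda\circ a_{i+1},\mathsf v_{i+1})_{i\ge0},$$
where $\lambda=1/X_1$ if $X_1>0$, and $\lambda=1$ otherwise. It is continuous on the open set $\{X_1>0\}$. Since $\lambda$ depends only on $a_1$, it maps relaxed $\varepsilon$-solutions to relaxed $\varepsilon$-solutions with $X_0\in\{0,1\}$. Put
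$$\xi_N:=\max\{\log X_1,-N\},\qquad S_N:=\sum_{m=0}^{N-1}\xi_N\circ\Theta^m .$$
Under a relaxed solution with $X_0=1$, the variable $X_1\circ\Theta^m$ equals $X_{m+1}/X_m$ if $X_m>0$, and zero otherwise. Therefore,
\begin{equation}\label{eq:S}
X_N\le e^{S_N},\quad-N\le\xi_N\circ\Theta^m\le2L+\log\ell(\mathsf v_m).
\end{equation}

\emph{Step 1: There is $N$ such that $\E S_N\le-1$ for every $\varepsilon\in(0,1/N)$ and every relaxed $\varepsilon$-solution with $X_0=1$.}

Suppose not. For each $N$, choose $\varepsilon_N<1/N$ and a relaxed $\varepsilon_N$-solution $P_N'$ with $X_0=1$ and $\E S_N>-1$. The measure
$$P_N:=\frac1N\sum_{m=0}^{N-1}\Theta^m_*P_N'$$
is a relaxed $\varepsilon_N$-solution with $X_0\in\{0,1\}$, and $\int\xi_N\,dP_N>-1/N$. By Lemma~\ref{lem:comp}, a subsequence converges to a relaxed $0$-solution $P$, again with $X_0\in\{0,1\}$.

Fix $l\ge1$. The function $\xi_l$ is continuous, and it is uniformly integrable along the sequence because $-l\le\xi_l\le2L+\log\ell(\mathsf v_0)$. Since $\xi_l\ge\xi_N$ for $N\ge l$, we obtain $\int\xi_l\,dP\ge0$. By monotone convergence as $l\to\infty$, the function $\log X_1$ is integrable and
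\begin{equation}\label{eq:nonneg}
\int\log X_1\,dP\ge0 .
\end{equation}
In particular, $X_1>0$ almost surely, and then $X_0=1$ by \eqref{eq:step}.

Thus $\Theta$ is continuous $P$-almost everywhere, so $\Theta_*P_N\to\Theta_*P$ along the subsequence. The total variation of $\Theta_*P_N-P_N$ is at most $2/N$. Hence $P$ is $\Theta$-invariant, and
$$\log X_i=\sum_{m<i}(\log X_1)\circ\Theta^m$$
is a partial sum of an integrable stationary sequence. By Lemma~\ref{lem:real}, it tends to $-\infty$ almost surely.

Kesten's theorem \cite{Kesten} states that the partial sums $Y_i$ of a stationary real sequence satisfy $\liminf Y_i/i>0$ almost surely on $\{Y_i\to\infty\}$. Apply it to $Y_i=-\log X_i$. Birkhoff's ergodic theorem then gives $\int\log X_1\,dP<0$. This contradicts \eqref{eq:nonneg}.

\emph{Step 2: A small moment contracts.}

Fix $N$ from Step 1, let $\varepsilon<1/N$, and consider a relaxed $\varepsilon$-solution with $X_0=1$. By \eqref{eq:S} and convexity of the exponential,
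$$\E\,e^{p_0|S_N|/N}\le e^{p_0(N+2L)}\ell_{p_0}^{\,p_0}.$$
So there is $A\ge1$, independent of $\varepsilon$ and of the solution, such that $\E[S_N^2e^{p|S_N|}]\le A$ for all $p\le p_0/(2N)$. Since $e^u\le1+u+u^2e^{|u|}$, we get
$$\E X_N^p\le\E\,e^{pS_N}\le1-p+Ap^2 .$$
With $p=\min\{p_0/(2N),1/(2A)\}$, the right side is at most $1-p/2$. Undoing the normalization, every random solution of \eqref{eq:hom} satisfies $\E X_N^p\le(1-p/2)|x_0|^p$. Lemma~\ref{lem:restart} now gives $p$-UGES, with constants independent of $\varepsilon<1/N$. \QEDA

\section{CONCLUSIONS}\label{sec:con}
For the globally Lipschitz SHDS of \cite{Poveda}, moment exponential stability of the average system is equivalent to an $\varepsilon$-uniform exponential bound for the original system down to a radius $O(\varepsilon)$. The order of this radius and the logarithmic order of the loss of rate are both optimal. For homogeneous inclusions satisfying Assumption~\ref{as:hom}, almost sure convergence of the average system is enough for exponential stability of a small moment. That proof relies on compactness and gives no explicit value of $\varepsilon^*$ or $p$. Computable bounds on these quantities would be useful in the design of event-triggered stochastic extremum seeking controllers.

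\end{document}
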